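# Restoring Wilks' phenomenon for refitted Cox tests under sure screening

Claude

*Autonomous unpublished manuscript*

## Abstract

A refitted test screens covariates on one part of the sample, refits on the rest, rotates the parts and pools the results. We show that sure screening does not make the pooled statistic chi-square. With ordinary marginal screening in a Cox model, a nominal 5% test can have limiting size above 8.7% with two folds, and arbitrarily close to one with many folds.

We then give a repair that treats the screener as a black box: in each training set, intersect its outputs over $2^J$ random subsamples, with $J$ uniform on a slowly growing range. We assume bounded covariates and relative risks, a sparse eigenvalue condition, and a fixed number of tested coefficients. The screener must return $o(n^{1/3})$ variables and be sure on some fixed fraction, less than one, of the sample. With enough folds, the repaired statistic is then asymptotically chi-square, for any ambient dimension and however unstable the screener is. An information-weighted version has expected noncentrality at least that of the full-sample partial likelihood ratio test after screening on an independent data set. The randomization is needed: with two folds, every deterministic number of runs fails for some screener.

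**Key words and phrases:** Cox proportional hazards, cross-fitting, partial likelihood ratio, randomized intersection, sure screening, Wilks phenomenon

## 1 Introduction

Let $O_1,\dots,O_n$ be i.i.d. right-censored observations from the model of Cox (1972),
$$\lambda(t\mid x,z)=\lambda_0(t)\exp(\beta^\top x+\gamma^\top z).$$
The nuisance vector $\beta\in\mathbb R^{p}$ has support $S$, and $p=p_n$ may grow at any rate. The dimension $q$ of $\gamma$ is fixed. Given a fixed $m\times q$ matrix $A$ of rank $m$, the problem is to test
$$H_0:A(\gamma-r)=0\quad\text{versus}\quad H_a:A(\gamma-r)\ne0. \tag{1}$$

Likelihood ratio tests after regularization are usually justified by exact recovery of $S$ (Shi et al., 2019). Screening methods promise less. They are *sure*, in the sense that their output contains $S$ with probability tending to one (Fan and Lv, 2008). This suffices if one part of the data is used for screening and another for testing (Wasserman and Roeder, 2009), but the test then loses the information in the first part.

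Tang (preprint) proposes to recover that information by refitting, following Fan, Guo and Hao (2012). Each half of the sample is tested in the model screened on the other half, and the two standardized discrepancies are added. Theorems 5 and 6 of that paper assert a chi-square limit and full-sample noncentrality without selection consistency. This raises a general question: **does sure screening allow the screening sample to be reused for testing, at no cost and with the usual critical value?**

We show that it does, under the regularity conditions of Appendix I, but that refitting is not enough.

1. The unmodified refitted statistic can fail to be chi-square under sure screening (Theorem 1).
2. Intersecting a random number of screened sets restores the chi-square law (Theorem 3). This holds for every screener that returns $o(n^{1/3})$ variables and is sure on a fixed fraction of the sample below one. No stability, minimum signal strength or limit on $p$ is assumed.
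3. The expected noncentrality is at least what one would have if screening used separate data (Theorem 4). A screener that needs 99% of the sample thus leaves all of it for the test, where a single split leaves 1%.
4. The number of intersected sets cannot be taken deterministic (Theorem 5).

The main step is a central limit theorem for cross-fitting that does not involve the Cox model (Theorem 2).

Existing theory for cross-fitting asks the fitted object to converge (Chernozhukov et al., 2018) or to be stable (Bayle et al., 2020). Failures without such conditions are known for other statistics (Kim and Ramdas, 2024; He and Yan, 2026). Fava (2026) obtains normality with an estimated variance under a locality condition. The closest positive result we know is the recursive score method of Shi et al. (2021). It needs no selection consistency, but it asks the screener to succeed from a vanishing fraction of the sample onward. Averages over many splits (Fei and Li, 2021) use resampling standard errors. Decorrelated tests (Fang, Ning and Liu, 2017) avoid screening, but restrict $|S|\log p$ and the sparsity of a projection.

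Several ingredients have precedents. Bach (2008) intersects resampled lasso supports to obtain selection consistency, and stability selection (Meinshausen and Bühlmann, 2010) is closely related. Random thresholds are a standard device in replicable algorithms (Impagliazzo et al., 2022). Soloff, Barber and Willett (2024) bound the leave-one-out changes of a bagged average for any algorithm. For bags of size proportional to $n$, their bound on the sum of squared changes is of constant order, which is too weak here. We work instead with the *logarithm* of the omission frequency, and control it by a version of the level-one inequality (Talagrand, 1996).

Section 2 defines the refitted statistic and gives the counterexample. Section 3 introduces the repair and its large-sample theory. Conditions and proofs are in the appendices.

## 2 Refitted Testing for the Cox Model

### 2.1 The refitted statistic

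Write $\theta=(\beta^\top,\gamma^\top)^\top$, with true value $\theta^*$, and $w=(x^\top,z^\top)^\top$. Let $\tilde A=(0,A)$, with as many zero columns as the context requires.

Take a subsample $I$ and a set $M$ of nuisance indices, and fit the model with $\beta_j=0$ for $j\notin M$. Let $\hat\theta_a$ and $\hat\theta_0$ maximize the partial likelihood on $I$, without and with the constraint $H_0$. Let $\hat H$ be the observed information at $\hat\theta_a$, divided by $|I|$. Following Tang, put
$$\hat\Omega=\tilde A\hat H^{-1}\tilde A^\top,\qquad 
\zeta(I,M)=|I|^{1/2}\,\hat\Omega^{1/2}(AA^\top)^{-1}\tilde A\hat H(\hat\theta_a-\hat\theta_0).$$
If these quantities do not exist, set $\zeta=0$ and let $\hat\Omega$ be the identity. By Lemma 1 below, $\|\zeta(I,M)\|^2$ is asymptotically the partial likelihood ratio (PLR) statistic when $M\supseteq S$ is small and chosen independently of the subsample.

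Fix $K\ge2$, assumed for simplicity to divide $n$. Split the sample into folds $\mathcal F_1,\dots,\mathcal F_K$ of size $n_1=n/K$. The *training set* for fold $k$ consists of the other $\nu=n-n_1$ observations. A *screener* $\mathcal A$ is any measurable, possibly randomized, map from samples to sets of nuisance indices. If $\hat S_k$ is its output on the $k$th training set, the refitted statistic is
$$T_n=\frac1K\Big\|\sum_{k=1}^K\zeta(\mathcal F_k,\hat S_k)\Big\|^2. \tag{2}$$
For $K=2$ this is Tang's statistic.

### 2.2 Failure of the chi-square limit

Under $H_0$ and sure screening, each summand in (2) is asymptotically standard normal. The summands need not be independent.

**Theorem 1.** Fix $K\ge2$ and $\varrho\in(0,1)$. For each integer $\ell\ge1$ there is a sequence of Cox models with $q=m=1$ and $p=2\ell+1$ that has the following properties. Let $\mathcal A$ keep the $\ell+1$ covariates with the largest absolute marginal scores. Then $H_0$ and conditions $(A_1)$–$(A_4)$ hold, for any screening sample size proportional to $n$, and $T_n$ converges in distribution. As $\ell\to\infty$, the limit tends to
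$$\Big\{1+\frac{\varrho^2}{2-\varrho^2}\cdot\frac{K-1}{\pi\sqrt{2K-3}}\Big\}\chi_1^2. \tag{3}$$

**Remark 1.** As $\ell\to\infty$ and $\varrho\to1$, the limiting size of the nominal 5% test approaches 8.8% for $K=2$, 10.7% for $K=5$ and 13.2% for $K=10$. It tends to one as $K$ grows.

**Remark 2.** The example uses marginal screening, so it does not decide Tang's assertion for the particular penalized fit in that paper. It does show a gap in the argument. Step (A.16) there replaces the screened-model scores by oracle scores, using only that the screened sets are small, contain $S$ and come from the other half.

## 3 Refitted tests with randomized intersection

### 3.1 Construction

Let $n_0$ be a sample size at which the screener is sure, and let $\delta_n$ be its failure probability at that size. Choose $K$ so that $n_0/\nu$ is bounded away from one. This is possible whenever $\limsup n_0/n<1$. Let $\kappa=\kappa_n$ be a positive integer.

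- (i) *Draw the number of runs.* Draw $J$ uniformly from $\{1,\dots,\kappa\}$, independently of the data, and put $B=2^J$.
- (ii) *Screen and intersect.* From the $k$th training set draw $B$ independent subsamples, each consisting of $n_0$ distinct observations in random order. Let $\mathcal A_{k1},\dots,\mathcal A_{kB}$ be the outputs of the screener, run with fresh randomness each time. Put
$$\hat M_k=\bigcap_{b=1}^B\mathcal A_{kb}.$$
- (iii) *Refit.* Compute $\zeta_k=\zeta(\mathcal F_k,\hat M_k)$ and the corresponding $\hat\Omega_k$.

The folds can be pooled with equal weights, as in (2), or according to their information:
$$T_{n,E}=\frac1K\Big\|\sum_k\zeta_k\Big\|^2,\qquad 
T_{n,I}=\Big\|\Big(\sum_k\hat\Omega_k^{-1}\Big)^{-1/2}\sum_k\hat\Omega_k^{-1/2}\zeta_k\Big\|^2 .$$

### 3.2 Asymptotic distributions

Let $\xi_i$ be the efficient score of observation $i$, defined in Appendix I, and let $\Sigma=E\xi_i\xi_i^\top$. Write $\bar M$ for $M$ together with the coordinates of $\gamma$. Let $D_M$ be the $(p+q)\times m$ matrix equal to $(\Sigma_{\bar M\bar M})^{-1}\tilde A^\top$ on the rows in $\bar M$ and to zero elsewhere. Define
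$$\Omega_M=D_M^\top\Sigma D_M,\qquad 
Z(I,M)=|I|^{-1/2}\sum_{i\in I}\Omega_M^{-1/2}D_M^\top\xi_i .$$
These definitions make sense for any centered random vectors $\xi_i$, and the next theorem is stated at that level.

**Theorem 2.** (*Cross-fitting with an arbitrary screener*) Let $O_1,\dots,O_n$ be i.i.d. on any space. Let $\xi_i=\xi(O_i)$ be centered, with uniformly bounded coordinates and a covariance matrix satisfying the sparse eigenvalue condition $(A_2)$. Suppose that the screener returns at most $d_n\ge1$ indices, that $n_0/\nu$ is bounded away from one, and that
$$\kappa_n\to\infty,\qquad \kappa_n^2d_n^3/n\to0 .$$
Then $\{Z(\mathcal F_k,\hat M_k)\}_{k\le K}$ converges in distribution to $K$ independent standard normal vectors. It is also asymptotically independent of $(\Omega_{\hat M_k})_{k\le K}$: along any subsequence on which these matrices converge in law, the joint limit is the product law.

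**Remark 3.** The sets $\hat M_k$ need not converge. Suppose $n_0\asymp n$, and the screener drops a variable exactly when its input contains an observation of a type that has probability $1/n$. That variable belongs to $\hat M_k$ with limiting probability $e^{-(K-1)/K}$. The proof shows that the instability left after intersection is due to a few observations, too few to affect a normal limit.

We return to the Cox model. Besides the requirements of Theorem 2, we now need $2^{\kappa_n}\delta_n\to0$, so that all runs retain $S$.

**Theorem 3.** (*Wilks phenomenon*) Under conditions $(A_1)$–$(A_4)$, $(B_1)$ and $(B_2)$, and under $H_0$, both $T_{n,E}$ and $T_{n,I}$ converge in distribution to $\chi_m^2$.

For power, let $h_n=\sqrt n\,A(\gamma^*-r)$ be bounded, and put
$$\eta^2(M)=h_n^\top\Omega_M^{-1}h_n .$$
Let $\mathcal A^\circ$ denote the output of the screener on an *independent* sample of size $n_0$. By Lemma 1, the PLR test in the model $\mathcal A^\circ$, using all $n$ observations, has noncentrality $\eta^2(\mathcal A^\circ)$. A single split has only the fraction $1-n_0/n$ of this. Let $G_m(\cdot\,;\eta^2)$ be the distribution function of $\chi_m^2(\eta^2)$.

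**Theorem 4.** (*Local power*) Assume $(A_1)$–$(A_4)$, $(B_1)$ and $(B_2)$, and let $h_n$ be bounded. Put $\hat\eta^2=K^{-1}\sum_k\eta^2(\hat M_k)$. Then:

(i) $\sup_x|P(T_{n,I}\le x)-E\,G_m(x;\hat\eta^2)|\to0$. The same holds for $T_{n,E}$, with $\hat\eta^2$ replaced by $\|K^{-1}\sum_k\Omega_{\hat M_k}^{-1/2}h_n\|^2$.

(ii) $E\hat\eta^2\ge E\eta^2(\mathcal A^\circ)$.

(iii) If $P\{\eta^2(\mathcal A^\circ)\ge\underline\eta_n^2\}\to1$ for constants $\underline\eta_n^2\ge 0$, then for every $x$
$$P(T_{n,I}>x)\ge1-G_m(x;\underline\eta_n^2)-o(1).$$

**Remark 4.** Under selection consistency, (iii) gives the oracle power. More generally, let $M\supseteq S$, and let $\rho$ be the largest canonical correlation in $\Sigma$ between $M\setminus S$ and $\bar S$. The Schur complement on $\bar S$ is at least $(1-\rho^2)\Sigma_{\bar S\bar S}$, so $\eta^2(M)\ge(1-\rho^2)\eta^2(S)$.

### 3.3 Necessity of randomization

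**Theorem 5.** Let $K=2$, and replace $B$ in Section 3.1 by any deterministic sequence $B_n\ge1$. There are null Cox models and screeners satisfying $(A_1)$–$(A_4)$, with $n_0=\lfloor n/4\rfloor$ and $B_n\delta_n\to0$, for which $T_{n,E}$ does not converge to $\chi_1^2$.

**Remark 5.** The results are asymptotic. Our error bounds decrease like a power of $1/\kappa_n$, hence only logarithmically in the number of runs, and we make no claim about moderate sample sizes. A valid $\kappa_n$ exists whenever $\delta_n\to0$ and $d_n=o(n^{1/3})$, but choosing it requires an upper bound on $\delta_n$. Unlike Tang, we do not let $q$ grow.

## Appendix I. Notation and conditions

The law of the data may depend on $n$. The letter $C$ denotes constants that do not. We write $d=d_n$, use $\|\cdot\|$ for Euclidean and Frobenius norms, and write $D_j$ for the $j$th row of a matrix $D$.

Covariates are fixed in time, and follow-up ends at $\tau$. Let $N_i$ and $Y_i$ be the counting and at-risk processes, and put
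$$\mathcal M_i(t)=N_i(t)-\int_0^tY_i(s)e^{\theta^{*\top}w_i}\lambda_0(s)\,ds,\qquad s^{(k)}(t)=E\{Y(t)w^{\otimes k}e^{\theta^{*\top}w}\}.$$
With $e=s^{(1)}/s^{(0)}$ and $v=s^{(2)}/s^{(0)}-e^{\otimes2}$, the efficient score and the information are
$$\xi_i=\int_0^\tau\{w_i-e(t)\}\,d\mathcal M_i(t),\qquad \Sigma=\int_0^\tau v\,s^{(0)}\lambda_0\,dt .$$

In the following, $C_0$ and $\epsilon_0$ are positive constants.

$(A_1)$ Censoring and failure are independent given $w$. Almost surely, $\|w\|_\infty\le C_0$ and $|\theta^{*\top}w|\le C_0$. Also $\int_0^\tau\lambda_0\le C_0$ and $P\{Y(\tau)=1\}\ge1/C_0$.

$(A_2)$ Every principal submatrix of $\Sigma$ of order at most $4d_n+q$ has eigenvalues in $[1/C_0,C_0]$.

$(A_3)$ The screener always returns at most $d_n$ indices, where $1\le d_n=o(n^{1/3})$.

$(A_4)$ On $n_0$ i.i.d. observations, $\delta_n=P(S\not\subseteq\mathcal A)\to0$.

$(B_1)$ $n_0\le(1-\epsilon_0)\nu$, $\kappa_n\to\infty$ and $\kappa_n^2d_n^3/n\to0$.

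$(B_2)$ $2^{\kappa_n}\delta_n\to0$.

Condition $(A_1)$ implies $\|\xi_i\|_\infty\le C$.

## Appendix II. Proofs of theorems

We begin with three lemmas. The first is the standard expansion for a model chosen in advance.

**Lemma 1.** Assume $(A_1)$, $(A_2)$, $d=o(n^{1/3})$ and bounded $h_n$. Let $I$ be a fixed subsample of size $n'\asymp n$. Uniformly over fixed $M\supseteq S$ with $|M|\le d$,
$$\zeta(I,M)=Z(I,M)+(n'/n)^{1/2}\Omega_M^{-1/2}h_n+o_P(1),\qquad \hat\Om�ega=\Omega_M+o_P(1).$$
Moreover $Z(I,M)$ is asymptotically standard normal, and the PLR statistic equals $\|\zeta(I,M)\|^2+o_P(1)$.

**Proof.** It suffices to treat an arbitrary sequence of sets $M$. Restrict all vectors and matrices to $\bar M$.

For bounded $g$, symmetrization and Doob's inequality, with the subjects ordered by observed time, give
$$E\sup_t\Big|\frac1{n'}\sum_{i\in I}\big\{Y_i(t)g(w_i)-E\,Y(t)g(w)\big\}\Big|^2\le C\|g\|_\infty^2/n. \tag{A.1}$$
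Let $E_n(t)$ and $V_n(t)$ be the weighted mean and covariance of $w$ over the risk set, at $\theta^*$, taken as zero if that set is empty. Their entries are bounded, and $s^{(0)}\ge1/C$. So by (A.1), the supremum over $t$ of each entry of $E_n-e$ and $V_n-v$ has second moment $O(1/n)$.

The score at $\theta^*$ is $U=\sum_i\xi_i-\sum_i\int(E_n-e)\,d\mathcal M_i$. The observed information per subject is $H(\theta^*)=n'^{-1}\sum_i\int V_n\,dN_i$, and $E\int v\,dN_i=\Sigma$. The martingale isometry and summation over entries therefore give
$$\Big\|U-\sum_i\xi_i\Big\|=O_P(\sqrt d),\quad \|U\|=O_P(\sqrt{nd}),\quad \|H(\theta^*)-\Sigma\|=O_P(d/\sqrt n).$$

Lemma 3.2 of Huang et al. (2013) states that
$$e^{-2a}H(\theta^*)\preceq H(\theta)\preceq e^{2a}H(\theta^*),\qquad a=\max_{i,l}|(\theta-\theta^*)^\top(w_i-w_l)| .$$
Here $a\le C\sqrt d\,\|\theta-\theta^*\|$. Choose $a_n\to\infty$ with $a_nd^{3/2}/\sqrt n\to0$. On the ball $\|\theta-\theta^*\|\le a_n\sqrt{d/n}$, it follows that $H(\theta)-\Sigma$ is uniformly $o_P(d^{-1/2})$ in operator norm.

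The null set contains a point within $O(n^{-1/2})$ of $\theta^*$. By concavity, both maximizers therefore exist and lie in this ball with probability tending to one. Integrating the Hessian between $\theta^*$ and $\hat\theta_a$ gives
$$\sqrt{n'}(\hat\theta_a-\theta^*)=\Sigma^{-1}n'^{-1/2}\sum_i\xi_i+o_P(1)$$
in Euclidean norm. Hence $\Delta=A(\hat\gamma_a-r)$ satisfies
$$\sqrt{n'}\,\Omega_M^{-1/2}\Delta=Z(I,M)+(n'/n)^{1/2}\Omega_M^{-1/2}h_n+o_P(1).$$
The summands of $Z(I,M)$ are bounded by $C\sqrt{d/n}$, so Lindeberg's theorem applies.

Let $\bar H$ be the average of $H$ on the segment from $\hat\theta_0$ to $\hat\theta_a$. By the Lagrange condition, $\bar H(\hat\theta_a-\hat\theta_0)$ lies in the range of $\tilde A^\top$. Also $\tilde A(\hat\theta_a-\hat\theta_0)=\Delta$. Thus
$$\hat\theta_a-\hat\theta_0=\bar H^{-1}\tilde A^\top(\tilde A\bar H^{-1}\tilde A^\top)^{-1}\Delta=D_M\Omega_M^{-1}\Delta+o_P(n^{-1/2}).$$
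Substitute this into the definition of $\zeta$, and into the second-order expansion of the log partial likelihood at $\hat\theta_a$. $\square$

The second lemma interpolates between models. Call $f\in[0,1]^p$ *admissible* if it has at most $2d$ nonzero entries, and set $f_j=1$ on the coordinates of $\gamma$. Define the $(p+q)\times m$ matrix $D=D(f)$ by
$$f_j(\Sigma D)_j+(1-f_j)D_j=(\tilde A^\top)_j\quad\text{for all }j. \tag{A.2}$$
For an indicator vector, $D(1_M)=D_M$. Put
$$\Omega(f)=D^\top\Sigma D,\qquad \Gamma(f)=D\,\Omega(f)^{-1/2},\qquad \omega_j(f)=\|(\Sigma D-D)_j\|^2 .$$

**Lemma 2.** Assume $(A_2)$, and let $f,f'$ be admissible. Then (A.2) has a unique solution, $\|D(f)\|\le C$, and $\Omega(f)$ has eigenvalues in $[1/C,C]$. Moreover:

(i) $\sum_{j\in G}\omega_j(f)\le C$ whenever $|G|\le2d$.

(ii) $\|D(f')-D(f)\|^2\le C\sum_j(f'_j-f_j)^2\omega_j(f)$.

(iii) $\|\Omega(f')-\Omega(f)\|+\|\Gamma(f')-\Gamma(f)\|\le C\|D(f')-D(f)\|$.

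(iv) If $M\subseteq M'$ and $|M'|\le2d$, then $\Omega_M\preceq\Omega_{M'}$ and
$$\sum_{j\in M'\setminus M}\omega_j(1_M)\le C\operatorname{tr}(\Omega_{M'}-\Omega_M).$$

**Proof.** In (A.2), rows with $f_j=0$ vanish. We may thus restrict to the union of the supports of $f$ and $f'$, which has at most $4d+q$ elements.

On that set, suppose $y=\Sigma x$ and $f_jy_j+(1-f_j)x_j=b_j$ for all $j$. If $x_jy_j>0$, then $|b_j|\ge\min(|x_j|,|y_j|)$. Consequently
$$C_0^{-1}\|x\|^2\le x^\top y\le\sum_j|b_j|(|x_j|+|y_j|)\le(1+C_0)\|b\|\|x\| .$$
So the linear system in (A.2) has a uniformly bounded inverse. This gives existence, uniqueness and $\|D(f)\|\le C$. Then (i) follows from $(A_2)$.

The $\gamma$-rows of $\Sigma D(f)$ equal $A^\top$, so $\|D(f)c\|\ge\|c\|/C$ for all $c$. This bounds $\Omega(f)$ from below. Part (iii) follows, since the inverse square root is Lipschitz on compact sets of positive definite matrices.

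The difference $D(f')-D(f)$ solves the system for $f'$ with right-hand rows $-(f'_j-f_j)\{\Sigma D(f)-D(f)\}_j$. This proves (ii).

For (iv), $\Sigma D_{M'}$ agrees with $\tilde A^\top$ on $\bar M'$, so $D_M^\top\Sigma D_{M'}=\Omega_M$. Therefore
$$(D_{M'}-D_M)^\top\Sigma(D_{M'}-D_M)=\Omega_{M'}-\Omega_M .$$
For $j\in M'\setminus M$ we have $\omega_j(1_M)=\|\{\Sigma(D_M-D_{M'})\}_j\|^2$. Sum over $j$ and use $(A_2)$. $\square$

The third lemma is the level-one inequality for sampling without replacement.

**Lemma 3.** Let $I$ be a uniformly random $n_0$-subset of a set of size $\nu>n_0$, and put $\epsilon=1-n_0/\nu$. For any event $\mathcal E$ of positive probability,
$$\sum_i\Big\{\frac{P(\mathcal E\mid i\notin I)}{P(\mathcal E)}-1\Big\}^2\le\epsilon^{-2}\log\frac1{P(\mathcal E)} .$$

**Proof.** Put $b_i=P(i\notin I\mid\mathcal E)-\epsilon$. By Bayes' formula, the left side is $\epsilon^{-2}\|b\|^2$.

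For $a_i\ge0$, expand $\prod_i\{1+(e^{a_i}-1)1_{i\notin I}\}$ and use $P(G\cap I=\emptyset)\le\epsilon^{|G|}$. The expectation is at most its value for independent indicators. Hoeffding's lemma then gives
$$E\exp\Big\{\sum_ia_i(1_{i\notin I}-\epsilon)\Big\}\le\exp(\|a\|^2/8).$$
Take $a=4b^+$, where $b^+$ is the positive part of $b$. Jensen's inequality, conditionally on $\mathcal E$, yields
$$4\|b^+\|^2\le\log\{1/P(\mathcal E)\}+2\|b^+\|^2 .$$
The same argument with the indicators $1_{i\in I}$ bounds $b^-$. Add the two bounds. $\square$

**Proof of Theorem 2.** We first replace the intersection by a smooth surrogate. We then bound the effect of deleting one observation, and finally compute a characteristic function.

Put $u=\lceil\kappa^{3/4}\rceil$. Since $P(J\le u)\to0$, we may take $J$ uniform on $\{u+1,\dots,\kappa\}$.

*Step (i): a smooth surrogate.* Fix a fold and suppress its index. Given the training data, let $o_j$ be the probability that one run omits $j$. Put
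$$L_j=\log_2(1/o_j)\in[0,\infty],\qquad M(x)=\{j:L_j\ge x\}.$$
Since $\sum_j(1-o_j)\le d$, we have $|M(x)|\le2d$ for $x\ge1$.

Let $\varphi$ equal $0$ below $J-u$, equal $1$ above $J+u$, and be linear in between. Define $f_j=\varphi(L_j)$, $M_+=M(J+u)$ and $M_-=M(J-u)$. Then $1_{M_+}\le f\le1_{M_-}$, so $f$ is admissible. Write $\omega_j=\omega_j(1_{M_+})$.

By Lemma 2, $x\mapsto\operatorname{tr}\Omega_{M(x)}$ is bounded and nonincreasing on $[1,\infty)$. Averaging over $J$ gives a telescoping sum, so Lemma 2(iv) yields
$$E\sum_{j\in M_-\setminus M_+}\omega_j\le C\,E\operatorname{tr}(\Omega_{M_-}-\Omega_{M_+})\le Cu/\kappa. \tag{A.3}$$

Now condition on the training data and on $J$.

- If $j\in M_+$, then $j\notin\hat M$ with probability at most $Bo_j\le2^{-u}$.
- If $j\notin M_-$, then $o_j>2^u/B$. Such a $j$ can lie in $\hat M$ only if it lies in the first output $\mathcal A_1$. Given $\mathcal A_1$, it survives the other runs with probability at most $(1-o_j)^{B-1}\le\exp(-2^{u-1})\le2^{-u}$.

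By Lemma 2(i), the sums of $\omega_j$ over $M_+$ and over $\mathcal A_1$ are bounded. Apply Lemma 2(ii) to compare each of $1_{\hat M}$ and $f$ with $1_{M_+}$. Together with (A.3), this gives
$$E\|D_{\hat M}-D(f)\|^2\le C(u/\kappa+2^{-u})\to0. \tag{A.4}$$

Let $f_k$ be the surrogate for fold $k$, and define
$$\Omega_k=\Omega(f_k),\qquad \Gamma_k=\Gamma(f_k),\qquad Z_k=n_1^{-1/2}\sum_{i\in\mathcal F_k}\Gamma_k^\top\xi_i .$$
Both $f_k$ and $\hat M_k$ are independent of the observations in $\mathcal F_k$. Conditioning on them, and using (A.4), $(A_2)$ and Lemma 2(iii), we obtain
$$Z(\mathcal F_k,\hat M_k)-Z_k=o_P(1),\qquad \Omega_{\hat M_k}-\Omega_k=o_P(1).$$
It therefore suffices to prove the theorem for $(Z_k,\Omega_k)_{k\le K}$. From now on we condition on $J$. All bounds are uniform in $J$.

*Step (ii): deleting one observation.* Again suppress the fold index. For a training observation $i$, let $o_j^{(i)}$ be the omission probability given that the subsample avoids $i$. Define $f^{(i)}$ from $o^{(i)}$ as before. It is admissible and does not depend on $O_i$. With $\epsilon=1-n_0/\nu\ge\epsilon_0$,
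$$o_j^{(i)}\le o_j/\epsilon,\qquad 1-o_j^{(i)}\le(1-o_j)/\epsilon .$$

If $f_j^{(i)}\ne f_j$, then one of $o_j,o_j^{(i)}$ is at most $1/2$, and one of them is at least $4^{-\kappa}$. Such a $j$ therefore belongs to
$$G=\{j:\ \epsilon4^{-\kappa}\le o_j\le1-\epsilon/2\},$$
and $|G|\le2d/\epsilon$. Lemma 3 gives
$$\sum_i(o_j^{(i)}/o_j-1)^2\le C\kappa\qquad(j\in G). \tag{A.5}$$

Call $i$ *influential* if $|o_j^{(i)}/o_j-1|>1/2$ for some $j\in G$, and *ordinary* otherwise. This classification depends only on the training data. By (A.5),
$$\#\{\text{influential }i\}\le C\kappa d. \tag{A.6}$$

For ordinary $i$ and $j\in G$, we have $|f_j^{(i)}-f_j|\le C|o_j^{(i)}/o_j-1|/u$. Splitting $G$ into boundedly many blocks, Lemma 2(i) gives $\sum_{j\in G}\omega_j(f)\le C$. Lemma 2(ii) and (A.5) now show that
$$\sum_{i\text{ ordinary}}\|D(f^{(i)})-D(f)\|^2\le C\kappa/u^2. \tag{A.7}$$
Bounds (A.6) and (A.7) hold for every training set.

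*Step (iii): the characteristic function.* We use the method of Stein and Tikhomirov (Tikhomirov, 1980). Fix $c_1,\dots,c_K\in\mathbb R^m$, and let $\Psi$ be a fixed Lipschitz function of $(\Omega_1,\dots,\Omega_K)$ with $|\Psi|\le1$. For $i\in\mathcal F_k$ put $y_i=n_1^{-1/2}c_k^\top\Gamma_k^\top\xi_i$, and let
$$W=\sum_iy_i=\sum_kc_k^\top Z_k,\qquad\sigma^2=\sum_k\|c_k\|^2 .$$

The vector $\Gamma_kc_k$ has bounded norm and at most $2d+q$ nonzero entries, so $|y_i|\le C\sqrt{d/n}$. Given the $k$th training set, the $y_i$ with $i\in\mathcal F_k$ are i.i.d. with mean zero and variance $\|c_k\|^2/n_1$. It follows that
$$\sum_iEy_i^2=\sigma^2,\qquad E\Big|\sum_iy_i^2-\sigma^2\Big|+\sum_iE|y_i|^3\le C\sqrt{d/n}. \tag{A.8}$$

For $i\in\mathcal F_k$, form $W^{(i)}$ and $\Psi^{(i)}$ by deleting the term $y_i$ and replacing $f_l$ by $f_l^{(i)}$ for all $l\ne k$. Neither depends on $O_i$, so $E(y_i\Psi^{(i)}e^{\mathrm isW^{(i)}})=0$. Moreover $W-y_i-W^{(i)}=\sum_{l\ne k}R_{il}$, where
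$$R_{il}=n_1^{-1/2}\sum_{i'\in\mathcal F_l}c_l^\top\{\Gamma(f_l)-\Gamma(f_l^{(i)})\}^\top\xi_{i'} .$$
Put $\Delta_{il}=\|D(f_l)-D(f_l^{(i)})\|$. Given the $l$th training set, $R_{il}$ has second moment at most $C\Delta_{il}^2$.

Let $\phi(s)=E(\Psi e^{\mathrm isW})$ for $0\le s\le1$. Then
$$\begin{aligned}\phi'(s)={}&\mathrm i\sum_iE\big[y_i\Psi\{e^{\mathrm isW}-e^{\mathrm is(W-y_i)}\}\big]\\&+\mathrm i\sum_iE\big[y_i\{\Psi e^{\mathrm is(W-y_i)}-\Psi^{(i)}e^{\mathrm isW^{(i)}}\}\big].\end{aligned}$$
By Taylor expansion and (A.8), the first term is $-s\sigma^2\phi(s)+O(\sqrt{d/n})$. The second is bounded in absolute value by
$$C\sum_{l=1}^K\sum_{i\notin\mathcal F_l}E\big[|y_i|\min\{1,\Delta_{il}+|R_{il}|\}\big].$$

Fix $l$, and classify each $i$ with respect to the $l$th training set. By (A.6), influential observations contribute at most $C\kappa d\sqrt{d/n}$. By the Cauchy–Schwarz inequality and (A.7), ordinary observations contribute at most
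$$C\Big(\sum_iEy_i^2\Big)^{1/2}\Big(E\sum_{i\text{ ordinary}}\Delta_{il}^2\Big)^{1/2}\le C\sqrt\kappa/u .$$
Solving the differential equation gives
$$\big|E(\Psi e^{\mathrm iW})-e^{-\sigma^2/2}E\Psi\big|\le C\big(\kappa^{-1/4}+\kappa d^{3/2}n^{-1/2}\big)\to0 .$$
Average over $J$. The matrices $\Omega_k$ lie in a fixed compact set, and $\Psi,c_1,\dots,c_K$ are arbitrary. This proves both assertions. $\square$

**Proofs of Theorems 3 and 4.** Each run sees $n_0$ i.i.d. observations. Hence $S\subseteq\hat M_k$ for all $k$ with probability at least $1-K2^\kappa\delta_n\to1$. The set $\hat M_k$ has at most $d$ elements and is independent of the observations in $\mathcal F_k$. Applying Lemma 1 conditionally on $\hat M_k$ gives
$$\zeta_k=Z(\mathcal F_k,\hat M_k)+K^{-1/2}\Omega_{\hat M_k}^{-1/2}h_n+o_P(1),\qquad \hat\Omega_k=\Omega_{\hat M_k}+o_P(1).$$

Pass to a subsequence along which $h_n\to h$ and $(\Omega_{\hat M_k})_k$ converges in law to some $(\Omega_k^\infty)_k$. By Theorem 2, given the $\Omega_k^\infty$, the limits of the $\zeta_k$ are independent normal vectors. They have identity covariance and means $K^{-1/2}(\Omega_k^\infty)^{-1/2}h$. The conditional limits of $T_{n,E}$ and $T_{n,I}$ are therefore $\chi_m^2$ variables with respective noncentralities
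$$\Big\|K^{-1}\sum_k(\Omega_k^\infty)^{-1/2}h\Big\|^2\quad\text{and}\quad K^{-1}\sum_kh^\top(\Omega_k^\infty)^{-1}h .$$
The limiting distribution functions are continuous, so convergence is uniform in $x$. Every subsequence has a further subsequence of this kind, which proves Theorem 4(i). The case $h_n=0$ is Theorem 3.

Since $\hat M_k\subseteq\mathcal A_{k1}$, Lemma 2(iv) gives
$$\hat\eta^2\ge K^{-1}\sum_k\eta^2(\mathcal A_{k1}).$$
Each $\mathcal A_{k1}$ has the law of $\mathcal A^\circ$, and (ii) follows. Part (iii) follows from the same inequality, part (i), and the monotonicity of $G_m$ in the noncentrality. $\square$

**Proof of Theorem 1.** Let $x_1,\dots,x_{2\ell},\varepsilon,\varepsilon'$ be independent random signs, and let $\bar x=(2\ell)^{-1/2}\sum_{j=1}^{2\ell}x_j$. Put
$$x_0=\varepsilon+n^{-1/8}\bar x,\qquad z=\varrho\bar x+\sqrt{1-\varrho^2}\,\varepsilon' .$$
Take the hazard to be $\exp(bx_0)$ with $b=n^{-1/4}$, and censor at $\tau=1$. Then $S=\{0\}$, and $H_0:\gamma=0$ holds. With $\varpi=1-e^{-1}$, we have $\Sigma-\varpi\operatorname{Cov}(w)\to0$, and the limit of $\Sigma$ is nonsingular. So $(A_1)$–$(A_3)$ hold for each fixed $\ell$.

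On a sample of size $n'\asymp n$, the marginal score of $x_j$ is
$$R_j=\sum_i\int_0^1\{x_{ij}-\hat x_j(t)\}\,dN_i(t),$$
where $\hat x_j(t)$ is the unweighted mean over the risk set. Put $g_i=(e^{bx_{i0}}-1)/b=x_{i0}+O(b)$. Subtracting the compensator gives
$$R_j=\sum_i\int_0^1(x_{ij}-\hat x_j)\,d\mathcal M_i+b\int_0^1\sum_iY_i(x_{ij}-\hat x_j)g_i\,dt .$$
Since $P\{Y(t)=1\mid w\}=e^{-t}+O(b)$, (A.1) yields
$$R_j=\sum_ix_{ij}\mathcal M_i(1)+n'b\mu_j+o_P(\sqrt n),\qquad \mu_j=\varpi E(x_jx_0)+O(b). \tag{A.9}$$
The constants $\mu_1,\dots,\mu_{2\ell}$ are equal by symmetry. They are positive and of order $n^{-1/8}$, while $\mu_0\to\varpi$. As $\sqrt n\,b\mu_1\to\infty$, with probability tending to one all $R_j$ are positive and $R_0$ is the largest. This proves $(A_4)$.

Consider the sums over $\mathcal F_k$ of $x_{ij}\mathcal M_i(1)$, for $j\ge1$, and of $\varepsilon_i'\mathcal M_i(1)$. Divided by $(\varpi n_1)^{1/2}$, they converge jointly to independent standard normal variables $G_{kj}$ and $G_k'$. We also have $e(t)=O(b)$. So for each $M=\{0\}\cup M'$, Lemma 1 gives, jointly,
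$$\zeta(\mathcal F_k,M)\Rightarrow\frac{\sqrt{1-\varrho^2}\,G_k'+\varrho(2\ell)^{-1/2}\sum_{j\ge1,\,j\notin M'}G_{kj}}{\sqrt{1-\varrho^2|M'|/(2\ell)}}. \tag{A.10}$$
By (A.9), in the limit the screener for fold $k$ omits the $\ell$ indices with the smallest values of $G_{-k,j}=\sum_{l\ne k}G_{lj}$. Ties have probability zero, so $T_n$ converges by the continuous mapping theorem. The denominator in (A.10) is then $\sqrt{1-\varrho^2/2}$.

Now let $\ell\to\infty$. Replace the omitted set by $\{j:G_{-k,j}<0\}$. This changes the numerator by a centered variable with variance $O(\ell^{-1/2})$. The resulting sum over $j$ has i.i.d. terms, so the central limit theorem applies.

To find its variance, let $R=\sum_{l\ge3}G_{l1}\sim N(0,K-2)$. Conditioning on $R$,
$$E\big[G_{11}1\{G_{-1,1}<0\}\,G_{21}1\{G_{-2,1}<0\}\big]=E\frac{e^{-R^2}}{2\pi}=\frac1{2\pi\sqrt{2K-3}} .$$
The limiting variance of $K^{-1/2}\sum_k\zeta(\mathcal F_k,\hat S_k)$ is thus
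$$\frac1{1-\varrho^2/2}\Big[1-\varrho^2+\varrho^2\Big\{\frac12+\frac{K-1}{2\pi\sqrt{2K-3}}\Big\}\Big],$$
which is the factor in (3). $\square$

**Proof of Theorem 5.** Use the preceding model with $\ell=1$. Let the screener apply the marginal ranking rule with probability $1/B_n$, and otherwise return $\{0,1,2\}$. Then $(A_1)$–$(A_4)$ hold and $B_n\delta_n\to0$. The number of ranking runs in a training set is binomial with parameters $B_n$ and $1/B_n$. Along a subsequence it converges to a variable $Q$ with $P(Q\ge1)>0$.

For one training fold, write $G$ for its Gaussian vector in (A.10), and put $g=c^\top G=(G_1-G_2)/\sqrt2$, which defines the unit vector $c$. Each subsample covers half of the training fold, and two subsamples overlap in a quarter of it, asymptotically. By (A.9) and the central limit theorem, the standardized contrasts $R_1-R_2$ of the ranking runs converge jointly to $(g+g_b)/\sqrt2$. Here the $g_b$ are standard normal and independent of each other and of $G$.

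If $Q\ge1$, the intersection is $\{0,1\}$ when all these contrasts are positive, and $\{0,2\}$ when all are negative. In the remaining cases it contains both or neither of the indices $1$ and $2$.

By (A.10), the limit of the statistic on the other fold is $a^\top\tilde G$. Here $\tilde G$ is the Gaussian vector of that fold, and $a$ is a unit vector determined by the intersection. The quantity $c^\top a$ equals $-c_0$ for $\{0,1\}$, equals $c_0$ for $\{0,2\}$, and is zero otherwise, for a constant $c_0>0$. With $\Phi$ the standard normal distribution function,
$$E\{(c^\top a)g\}=-c_0\,E\big[g\{\Phi(g)^Q-\Phi(-g)^Q\}\big]<0 .$$

The vector $a$ depends on $G$ only through $g$, so $E(aG^\top)=E(ag)c^\top$. The pairs $(a,G)$ of the two folds are i.i.d. The limits $\zeta_1^\infty,\zeta_2^\infty$ are therefore standard normal, with
$$E(\zeta_1^\infty\zeta_2^\infty)=\operatorname{tr}\big[\{E(aG^\top)\}^2\big]=\big[E\{(c^\top a)g\}\big]^2>0 .$$
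The subsequential limit of $T_{n,E}$ has mean greater than one, so it is not $\chi_1^2$. $\square$
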